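\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\regret}{\mathfrak R}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{TP-Kernel}}

\title{Bandit Convex Optimization with Adaptivity to the Best Lipschitz Gradient Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Prediction-adaptive guarantees for two-point bandit convex optimization take the gradient predictions as an input. We ask whether a learner that never observes a gradient can compete with the best $\Lambda$-Lipschitz map from one gradient to the next, chosen in hindsight. Let $\bar S_T(\Lambda)$ be the expected cumulative squared error of this map. For every $\Lambda>1$, accurate prediction can be impossible: all non-anticipating predictors may have error $T^{1-O(1/d)}$ while $\bar S_T(\Lambda)=0$. Nevertheless, for smooth losses on a ball or any other strongly convex domain, we give an efficient algorithm with regret $C\sqrt{d\,\bar S_T(\Lambda)}+O(\log^4T)$ for all fixed $d$ and $\Lambda$, where $C$ is an absolute constant. On a cube no such bound exists. In high dimension, the necessary and sufficient overhead is $\exp(\widetilde\Theta((\Lambda-1)^2d))$ for $1<\Lambda\le2$, so the curse of dimensionality begins at $\Lambda-1=\widetilde\Theta(d^{-1/2})$. Below this threshold we determine the leading term up to a factor $\sqrt{\log d}$. Finally, under bandit feedback a superpolynomial overhead remains even when the predictor is announced in advance.
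\end{abstract}

\section{Introduction}
In online convex optimization, a learner picks a point $x_t$ in a convex set $\cX\subset\R^d$ in each of $T$ rounds and pays a convex loss $f_t(x_t)$. Its regret is its excess loss over the best fixed point. In bandit convex optimization (BCO) with two-point feedback, the learner sees only two values of each $f_t$, and the minimax regret is of order $\sqrt{dT}$~\cite{duchi,shamir}.

Predictable losses allow better guarantees. Given gradient predictions $m_t$, the algorithm \textsc{TP-VR-Opt} of Wang, Barik and Tan~\cite{wbt} has regret $O(\sqrt{d\bar S_T})$, where $\bar S_T=\E\sum_t\|\nabla f_t(x_t)-m_t\|^2$. Their predictions must be computable from the bandit history, and they call the smallest error of such a predictor the intrinsic prediction error.

Gradients are often predictable because they follow a law of motion: each is close to a function $\Phi$ of the preceding one. A bandit learner knows neither this function nor its argument. This suggests the following question: \emph{can the regret scale with the error of the best Lipschitz predictor in hindsight, although the learner can neither identify nor evaluate it?} Accordingly, we define
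\begin{equation}\label{eq:S}
S_T^\Phi=\sum_{t=2}^T\big\|\nabla f_t(x_t)-\Phi(\nabla f_{t-1}(x_{t-1}))\big\|^2,\qquad
S_T(\Lambda)=\inf_{\Phi}S_T^\Phi,\qquad \bar S_T(\Lambda)=\E[S_T(\Lambda)],
\end{equation}
where the infimum is over all $\Lambda$-Lipschitz maps $\Phi:\R^d\to\R^d$. The case $\Lambda=0$ gives the variance of the gradients, and $\Lambda=1$ includes gradient variation. Our main interest is $\Lambda>1$, which includes chaotic dynamics.

The difficulty is that this class is nonparametric. Learning its best member incurs an error that is almost linear in $T$. We avoid learning it. We show that an accurate Lipschitz predictor forces a weak correlation between the next gradient and a fixed feature of a single random directional derivative. On a curved domain, this weak correlation suffices.

\subsection{Main Contributions}
Table~\ref{tab} compares our bounds with earlier ones.

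$\bullet$ \textbf{The Prediction Barrier.} For every $\Lambda>1$ there are losses with $S_T(\Lambda)=0$ on which the guarantee of~\cite{wbt} is at least $T^{1/2-O(1/d)}$, whichever admissible predictor is used. On a cube, the regret of every algorithm is this large (Theorem~\ref{thm:barrier}).

$\bullet$ \textbf{Adaptivity without Accurate Predictions.} On strongly convex domains, our algorithm \alg{} has regret $C\sqrt{d\bar S_T(\Lambda)}$ plus a term polylogarithmic in $T$ (Theorem~\ref{thm:main} and Corollary~\ref{cor}). Up to a constant, the leading term is the one that~\cite{wbt} obtains when the predictions are supplied. The algorithm does not need to know $\bar S_T(\Lambda)$.

$\bullet$ \textbf{A Threshold in the Lipschitz Constant.} The additive term is polynomial in $d$ when $\Lambda\le1+O(d^{-1/2})$, and it cannot be polynomial when $\Lambda-1\gg\sqrt{(\log d)/d}$. For $\Lambda\le1$, the optimal leading term is $\sqrt{dS}/\big(1-\Lambda+\min\{1,\sqrt{(\log T)/d}\}\big)$ at error level $S$, up to a factor $\sqrt{\log d}$ (Theorem~\ref{thm:lower}).

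$\bullet$ \textbf{Known Predictors.} Fix $\Lambda>1$. Even if $\Phi$ is given and $S_T^\Phi\le d$, two-point feedback forces regret $\Omega(\sqrt{dT})$ up to horizons $\exp(\Omega(d^{1/3}))$. Full information gives $O(\sqrt d)$ (Theorem~\ref{thm:known}).

\begin{table}[t]
\centering
\caption{Two-point regret bounds, with the smoothness constant fixed. The first three rows hold on general convex bodies. Our upper bounds require a strongly convex domain, and our lower bound is on the ball. $V_T$ is the gradient variation.}
\label{tab}
\begin{tabular}{lll}
\toprule
Result & Predictor & Regret\\
\midrule
Shamir~\cite{shamir} & none & $O(\sqrt{dT})$\\
Yu, Yan and Zhao~\cite{yu} & identity map & $\widetilde O(d^{3/2}\sqrt{V_T})$\\
Wang, Barik and Tan~\cite{wbt} & values $m_t$ supplied & $O(\sqrt{d\bar S_T})$\\
\midrule
Corollary~\ref{cor}(a) & best in hindsight, any $\Lambda\ge1$ & $O(\sqrt{d\bar S_T(\Lambda)})+e^{O(\Lambda^2d)}\log^4T$\\
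Corollary~\ref{cor}(b) & best in hindsight, $\Lambda\le1+O(d^{-1/2})$ & $O(d\sqrt{\bar S_T(\Lambda)})+d^{O(1)}\log^4T$\\
Theorem~\ref{thm:lower} & $1<\Lambda\le2$ and $S_T(\Lambda)=0$ & $\Omega(\sqrt{dT})$ for $d\le T\le e^{c(\Lambda-1)^2d}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
\textbf{Prediction Adaptivity in Bandits.} Chiang, Lee and Lu~\cite{chiang} proved gradient-variation bounds under two-point feedback, and Yu, Yan and Zhao~\cite{yu} improved the dimension factor for convex losses to $d^{3/2}$. For linear losses on strongly convex domains, Corollary~\ref{cor}(b) lowers this factor to $d$, at the price of an additive term, and does so for all nonexpansive predictors at once. In multi-armed bandits, Bubeck, Li, Luo and Wei~\cite{bllw} and Zhang~\cite{zhang} pay for the estimation variance by biasing the action toward the latest observation. Our algorithm uses the latest observation in a similar spirit.

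\textbf{Learning the Predictor.} Rakhlin and Sridharan~\cite{rs13} compete with a finite class of predictors, and Cutkosky~\cite{cutkosky} learns hints with a second online learner. Regression against Lipschitz classes has rates that deteriorate with the dimension~\cite{rs14}. We know of no earlier bound in terms of~\eqref{eq:S} for $\Lambda>1$ with polylogarithmic overhead, even with full information.

\textbf{Weakly Correlated Hints.} Dekel, Flajolet, Haghtalab and Jaillet~\cite{dekel} showed that weakly correlated hints give logarithmic regret on strongly convex sets. Bhaskara, Cutkosky, Kumar and Purohit~\cite{b1,b2} allowed imperfect and multiple hints. Our step along the hint comes from their work, and our regularization schedule follows Bartlett, Hazan and Rakhlin~\cite{bhr}. The hint literature assumes that a correlated hint is available. Our main technical contribution is to derive one from Lipschitz predictability. The proof borrows the square-root measurement from quantum detection theory~\cite{hw}, and the representation of a function as a mixture of ridge functions~\cite{barron}.

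\section{Problem Setup and Preliminaries}
\textbf{Notation.} The Euclidean unit ball is $\cB$, and $T\ge2$. Matrices and tensors carry the Hilbert--Schmidt norm, except for the maps in Lemma~\ref{lem:tomo}, which carry the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The regret is $\regret_T=\sum_tf_t(x_t)-\min_{u\in\cX}\sum_tf_t(u)$.

\begin{assumption}[Losses]\label{ass:loss}
The functions $f_1,\dots,f_T$ are fixed before play. They are convex and $\beta$-smooth on $\cX$, and $\|\nabla f_t\|\le1$.
\end{assumption}
\begin{assumption}[Strongly Convex Domain]\label{ass:set}
The set $\cX=\bigcap_{p\in\mathcal P}(p+\cB)$ is an intersection of unit balls, and $r\cB\subseteq\cX$ for some $r>0$.
\end{assumption}

After rescaling, this covers balls, ellipsoids and all other strongly convex bodies. Define
\[
\psi(w)=\inf_{p\in\mathcal P}\tfrac12\big(1-\|w-p\|^2\big).
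\]
On $\cX$, this function is $1$-Lipschitz, $1$-strongly concave and $[0,\frac12]$-valued. Since $\psi(w)\le1-\|w-p\|$ for all $p\in\mathcal P$, we have $w+\psi(w)\cB\subseteq\cX$.

\textbf{Two-point feedback.} As in~\cite{wbt}, the learner chooses a center $y_t$, draws $v_t$ uniformly from the unit sphere, plays $x_t=y_t+\delta v_t$, and observes $f_t(y_t\pm\delta v_t)$. Put $g_t=\nabla f_t(y_t)$. By smoothness, the observed slope satisfies
\begin{equation}\label{eq:slope}
a_t=\frac{f_t(y_t+\delta v_t)-f_t(y_t-\delta v_t)}{2\delta},\qquad |a_t|\le1,\qquad |a_t-\inner{g_t}{v_t}|\le\beta\delta/2 .
\end{equation}
Our lower bounds allow any pair of query points, one of which is played.

\textbf{Standard facts.} By Kirszbraun's theorem~\cite{kirsz}, a $\Lambda$-Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to all of $\R^d$ with the same constant. For $\xi\sim\cN(0,I_n/n)$ and $\kappa>0$, we have~\cite[Theorem 3.1.1]{versh}
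\begin{equation}\label{eq:conc}
\Pr\big(\big|\|\xi\|-1\big|>\kappa\big)\le2e^{-cn\kappa^2}.
\end{equation}

\section{The Prediction Barrier}\label{sec:barrier}
A first attempt is to learn $\Phi$ and pass its outputs to an optimistic algorithm. The next theorem limits this approach, even with full information.

\begin{theorem}\label{thm:barrier}
Let $d\ge7$, $p=\lfloor(d-1)/2\rfloor$ and $1<\Lambda\le2$. There is a distribution over linear losses $f_t=\inner{g_t}{\cdot}$, with $\|g_t\|\le1$ and $S_T(\Lambda)=0$ almost surely, such that the following hold.
\begin{enumerate}
\item[(a)] Every predictor $m_t$ that depends only on $g_1,\dots,g_{t-1}$ and independent randomness has $\bar S_T\ge c(\Lambda-1)d^{-2}T^{1-2/p}$.
\item[(b)] On the domain $[-1,1]^d$, every algorithm has $\E[\regret_T]\ge c\sqrt{\Lambda-1}\,d^{-1}T^{1/2-1/p}$.
\end{enumerate}
\end{theorem}

Part (a) shows that the intrinsic prediction error of~\cite{wbt} can be nearly linear when $S_T(\Lambda)=0$. Part (b) shows that Assumption~\ref{ass:set} cannot simply be dropped. On the ball, the algorithm of the next section has regret $O(\log^4T)$ on these same losses.

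\section{Two-Point Feedback: Adaptivity without Accurate Predictions}\label{sec:main}
\subsection{The \alg{} Algorithm}
The vector $o_t=a_tv_t$ is nearly the projection of $g_t$ on a random line. We embed such observations in a Hilbert space. For $a\in[0,1]$ and a unit vector $v$, let
\[
\varphi(av)=\mathbf 1_{[0,a]}\otimes\chi(v),\qquad \chi(v)=\big(2^{-(j+1)/2}v^{\otimes j}\big)_{j\ge0},
\]
where the indicator belongs to $L^2([0,1],2u\,du)$. For $a,a'\in[0,1]$,
\begin{equation}\label{eq:kernel}
\inner{\varphi(av)}{\varphi(a'v')}=\frac{\min\{a,a'\}^2}{2-\inner v{v'}} .
\end{equation}
In particular, $\|\varphi(o)\|=\|o\|$. Treating equal and opposite signs separately gives
\begin{equation}\label{eq:holder}
\|\varphi(av)-\varphi(a'v)\|^2\le2|a-a'|\qquad\text{for all }a,a'\in[-1,1].
\end{equation}

Algorithm~\ref{alg} records in $M_t$ the correlation between each gradient estimate and the preceding feature. The direction of $M_t$ supplies a hint, and its norm supplies regularization.

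\begin{algorithm}[h]
\caption{\alg}\label{alg}
\textbf{Input:} a parameter $A\ge d$, and $T,\beta,r$.\\
\textbf{Initialize:} $\varepsilon=\frac1{100(1+\beta)A}$, $\delta=\frac r{(1+\beta)A^2T^2}$, $B_0=\lambda_0=d/\varepsilon$, $\Theta_0=o_0=0$, $M_0=0$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Form the feature $\phi_t=(\frac12,\varepsilon\varphi(o_{t-1}))$ and the hint $h_t=M_{t-1}\phi_t/B_{t-1}$.
\STATE Compute $w_t=\arg\max_{w\in\cX}\{B_{t-1}\psi(w)-\inner{\Theta_{t-1}}w\}$.
\STATE Set $z_t=w_t-\psi(w_t)h_t$ and $y_t=(1-\delta/r)z_t$.
\STATE Draw $v_t$, play $x_t=y_t+\delta v_t$, and compute $o_t=a_tv_t$ and $\hat g_t=d\,o_t$.
\STATE Update $\Theta_t=\Theta_{t-1}+\hat g_t$ and $M_t=M_{t-1}+\hat g_t\otimes\phi_t$.
\STATE Update $\lambda_t=\lambda_{t-1}+\|\hat g_t\|^2/B_{t-1}$ and $B_t=\sqrt{\|M_t\|^2+\lambda_t^2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\|\phi_t\|\le1$, we have $\|h_t\|\le1$ and $z_t\in\cX$, so both queries are feasible. The features enter only through~\eqref{eq:kernel}, because $M_{t-1}\phi_t=\sum_{s<t}\inner{\phi_s}{\phi_t}\hat g_s$. Round $t$ therefore takes $O(dt)$ operations and one concave maximization. On the ball, this maximization is the projection of $-\Theta_{t-1}/B_{t-1}$.

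For an integer $k\ge2$, define
\[
\gamma_k=\frac k{k+1}\sqrt{\frac{k-1}{k+d}},\qquad \Gamma_k=\big(e(1+d/k)\big)^k,\qquad \mu(\Lambda,\gamma)=1-\Lambda^2(1-\gamma).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_0\ge1$ and $C$ with the following property. Under Assumptions~\ref{ass:loss} and~\ref{ass:set}, for all $k\ge2$ and $\Lambda\ge0$ such that
\begin{equation}\label{eq:A}
\mu:=\mu(\Lambda,\gamma_k)>0\qquad\text{and}\qquad A\ge\Gamma_k^{C_0}\mu^{-2}\log^{3/2}(eT/\mu),
\end{equation}
\alg{} satisfies
\[
\E[\regret_T]\le\frac C\mu\sqrt{d\,\bar S_T(\Lambda)}+C(1+\beta)\,dA^2\log T .
\]
\end{theorem}

A single run covers all pairs $(k,\Lambda)$ that satisfy~\eqref{eq:A}. The proof couples the empirical distribution of the gradients with itself, using polynomials of degree $O(k)$, so that coupled gradients have correlation at least $\gamma_k$. A Lipschitz map multiplies their mean squared distance by at most $\Lambda^2$. If the map predicts well, it also nearly preserves the second moment, so the successors have correlation of order $\mu$ or more. We then show that this correlation is visible through one random projection. Consequently, once $\sum_t\|g_t\|^2$ is well above $S_T(\Lambda)/\mu^2$, the norm of $M_t$ grows in proportion to it, and further regret is logarithmic.

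\subsection{Parameter Tuning}
\begin{corollary}\label{cor}
Under Assumptions~\ref{ass:loss} and~\ref{ass:set}, each of the following bounds holds for a choice of $A$ that depends only on $d,T,\Lambda$.
\begin{enumerate}
\item[(a)] For every $\Lambda\ge1$,
\[
\E[\regret_T]\le C\sqrt{d\bar S_T(\Lambda)}+(1+\beta)e^{C\Lambda^2d}\log^4T .
\]
\item[(b)] For $1+\frac1{12\sqrt d}\le\Lambda\le2$,
\[
\E[\regret_T]\le\frac{C\sqrt{d\bar S_T(\Lambda)}}{\Lambda-1}+(1+\beta)(2d)^{C(\Lambda-1)^2d}\log^4T .
\]
\item[(c)] Let $T\ge(2d)^C$ and $\gamma^-=c\min\big\{1,\sqrt{\log T/(d\log2d)}\big\}$. With $A=T^{1/8}$, for all $\Lambda\le1+\gamma^-/4$,
\[
\E[\regret_T]\le\frac{C\sqrt{d\bar S_T(\Lambda)}}{(1-\Lambda)_++\gamma^-}+C(1+\beta)\,dT^{1/4}\log T .
\]
\end{enumerate}
\end{corollary}

Since $\bar S_T(\Lambda)$ is nonincreasing in $\Lambda$, part (b) gives leading term $O(d\sqrt{\bar S_T(\Lambda)})$ and polynomial overhead whenever $\Lambda\le1+O(d^{-1/2})$.

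\subsection{Lower Bound in Terms of the Lipschitz Constant}
The same function $\mu$ governs the lower bound.

\begin{theorem}\label{thm:lower}
Let $\cX=\cB$, $T\ge d\ge2$ and $\Lambda,S\ge0$. Put $\gamma^+=C\sqrt{(\log T)/d}$ for a sufficiently large $C$, and $\mu^+=\mu(\Lambda,\min\{1,\gamma^+\})$. For every two-point algorithm, there are linear losses with $\|\nabla f_t\|\le1$ and $S_T(\Lambda)\le S$ such that
\[
\E[\regret_T]\ge c\min\left\{\frac{\sqrt{dT}}{1+\gamma^+},\ \frac{\sqrt{dS}}{\mu^+}\right\}.
\]
The second entry is omitted when $\mu^+\le0$.
\end{theorem}

In the range of Corollary~\ref{cor}(c), we have $\mu^+\le C\sqrt{\log2d}\,((1-\Lambda)_++\gamma^-)$. The coefficients of $\sqrt{dS}$ in the two bounds thus agree within a factor $O(\sqrt{\log2d})$.

For $1<\Lambda\le2$, we have $\mu^+\le0$ as soon as $\gamma^+\le\frac34(\Lambda-1)$. A perfect Lipschitz predictor is therefore compatible with regret $\Omega(\sqrt{dT})$ for all $d\le T\le e^{c(\Lambda-1)^2d}$. This matches the exponent in Corollary~\ref{cor}(b) up to a factor $\log2d$.

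\section{Known Predictors under Two-Point Feedback}\label{sec:known}
Theorem~\ref{thm:lower} chooses the predictor after the losses. Now suppose that the learner receives $\Phi$ before the first round, so that only its argument is hidden.

\begin{theorem}\label{thm:known}
Let $\cX=\cB$, $1<\Lambda\le2$ and $T\ge d\ge2$. Suppose that $\log^3T\le c_0(\Lambda-1)^4d$ for a sufficiently small absolute constant $c_0$. For every two-point algorithm that receives $\Phi$ in advance, there are a $\Lambda$-Lipschitz map $\Phi$ and linear losses with $\|\nabla f_t\|\le1$ such that
\[
S_T^\Phi\le d\qquad\text{and}\qquad\E[\regret_T]\ge c\sqrt{dT}.
\]
\end{theorem}

On these instances, optimistic gradient descent with full information has regret $O(\sqrt d)$~\cite{rs13}. With two-point feedback and the values $\Phi(g_{t-1})$ supplied, the bound of~\cite{wbt} is $O(d)$. Knowing a predictor is thus far weaker than knowing its predictions. In the construction, $\Phi$ amplifies small random perturbations faster than two function values per round can reveal them.

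\section{Conclusion and Future Work}
On strongly convex domains, two function values per round suffice to compete with every Lipschitz law of motion for the gradients, even when no learner can predict them accurately. The cost in the dimension changes from polynomial to superpolynomial at $\Lambda-1=\widetilde\Theta(d^{-1/2})$.

We have not optimized the constants in the exponents, and logarithmic gaps in $d$ remain. Our upper bounds use an oblivious environment and predictors with one step of memory. For a known predictor and polynomial horizons, our results only place the critical value of $\Lambda-1$ between $d^{-1/2}$ and $\widetilde O(d^{-1/4})$.

\appendices
\section{Omitted Details of Section~\ref{sec:barrier}}
\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $\omega$ be uniform on $[0,1]^p$. For each integer $n\ge1$, all coordinates of $n\omega$ lie within $\frac12T^{-1/p}$ of an integer with probability $1/T$. We can therefore fix $\omega$ so that this happens for no $n<T$. Let
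\[
s_t=p^{-1/2}\big(e^{2\pi it\omega_j}\big)_{j\le p}\in\mathbb C^p\cong\R^{2p}.
\]
For distinct $t,u\le T$, the distance $\|s_t-s_u\|$ depends only on $t-u$. It is at least $\Delta=2p^{-1/2}T^{-1/p}$, because $|e^{2\pi ix}-1|\ge4\operatorname{dist}(x,\mathbb Z)$.

Put $\eta=\frac12\Delta\sqrt{\Lambda^2-1}\le1$. With independent uniform signs $\zeta_t$, set
\[
g_t=\frac1{3\sqrt d}\,(\mathbf 1+s_t,\ \eta\zeta_t),
\]
padded with a zero if $d$ is even. Then $\|g_t\|\le1$. For distinct $t,u<T$,
\[
9d\,\|g_{t+1}-g_{u+1}\|^2\le\|s_t-s_u\|^2+4\eta^2\le\Lambda^2\|s_t-s_u\|^2\le9d\,\Lambda^2\|g_t-g_u\|^2 .
\]
Kirszbraun's theorem gives $S_T(\Lambda)=0$.

The sign $\zeta_t$ is independent of $m_t$, so $\bar S_T\ge T\eta^2/(9d)$. This proves (a). On the cube, the regret is a sum over coordinates. The first $2p$ coordinates of $g_t$ are nonnegative, so they contribute nonnegative regret. The next coordinate contributes $\eta\,\E|\sum_t\zeta_t|/(3\sqrt d)\ge c\eta\sqrt{T/d}$ in expectation, by Khintchine's inequality. This proves (b).
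\end{proof}

\section{Omitted Details of Section~\ref{sec:main}}
We use the following elementary estimates:
\begin{equation}\label{eq:elem}
\gamma_k\ge\tfrac13\min\{1,\sqrt{k/d}\},\qquad \frac1{k+1}\le1-\gamma_k\le\frac{d+2}{k+1},\qquad \Gamma_k\ge\max\{e^k,(k+1)(d+1)\}.
\end{equation}
In particular, \eqref{eq:A} implies $\Lambda^2\le k+1\le A$ and $\mu^{-2}\le A$.

\subsection{Useful Lemmas on Lipschitz Predictors}
Fix $k\ge2$. Define a vector indexed by multi-indices $\alpha$:
\[
\Psi(x)=\Big(e^{-\|x\|^2/2}\,x^\alpha/\sqrt{\alpha!}\Big)_{k\le|\alpha|\le2k}\in\R^N,\qquad N\le\binom{d+2k}{2k}\le\Gamma_k^2 .
\]
The multinomial theorem gives $\sum_{|\alpha|=j}\Psi_\alpha(x)^2=\pi_j(\|x\|^2)$, where $\pi_j(s)=e^{-s}s^j/j!$. Let $H=\sum_{j=k}^{2k}1/j\ge\frac{k+1}{2k}$, and let $\nu(d\tau)=d\tau/(H\tau)$ on $(0,\infty)$. For $s>0$ and $j\ge2$, the Gamma integral gives
\begin{equation}\label{eq:gamma}
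\int\pi_j(\tau s)\,d\nu=\frac1{Hj},\qquad
\int\frac{\pi_j(\tau s)}\tau\,d\nu=\frac s{Hj(j-1)},\qquad
\int\tau s\,\pi_j(\tau s)\,d\nu=\frac1H .
\end{equation}

Given $\xi_1,\dots,\xi_n\in\R^d$ and $\tau>0$, put
\[
\Psi_t=\Psi(\sqrt\tau\,\xi_t),\qquad \Sigma=\sum_t\Psi_t\Psi_t^\top,\qquad K^\tau_{st}=\big(\Psi_s^\top\Sigma^{-1/2}\Psi_t\big)^2 .
\]
Negative powers of $\Sigma$ are taken on its range. Finally, let $K_{st}=\int K^\tau_{st}\,d\nu+\mathbf 1\{s=t,\ \xi_t=0\}$.

\begin{lemma}[Low-Degree Coupling]\label{lem:couple}
We have $\sum_sK^\tau_{st}=\|\Psi_t\|^2$. The matrix $K$ is symmetric and doubly stochastic, and
\[
\sum_{s,t}K_{st}\inner{\xi_s}{\xi_t}\ge\gamma_k\sum_t\|\xi_t\|^2 .
\]
\end{lemma}
\begin{proof}
First, $\sum_sK^\tau_{st}=\Psi_t^\top\Sigma^{-1/2}\Sigma\Sigma^{-1/2}\Psi_t=\|\Psi_t\|^2$. By~\eqref{eq:gamma}, this integrates to $1$ when $\xi_t\ne0$, and it vanishes otherwise. Hence $K$ is doubly stochastic.

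Let $X=\sum_{s,t}K_{st}\inner{\xi_s}{\xi_t}$ and $G=\sum_t\|\xi_t\|^2$, and assume $G>0$. With $P_i=\sum_t\xi_{t,i}\Psi_t\Psi_t^\top$, we have
\[
X=\int\sum_{i=1}^d\big\|\Sigma^{-1/4}P_i\Sigma^{-1/4}\big\|^2d\nu .
\]
Define matrices $L_i$ by $(L_iw)_\alpha=\sqrt{(\alpha_i+1)/\tau}\;w_{\alpha+e_i}$ for $|\alpha|<2k$, and $(L_iw)_\alpha=0$ for $|\alpha|=2k$. Then
\[
(L_i\Psi_t)_\alpha=\xi_{t,i}\Psi_{t,\alpha}\mathbf 1\{|\alpha|<2k\},\qquad
\sum_i\|L_i^\top w\|^2=\frac1\tau\sum_{|\alpha|<2k}(|\alpha|+d)w_\alpha^2 .
\]
Put $\vartheta=H^{-1}\sum_{j=k}^{2k-1}1/j\ge k/(k+1)$. These identities and~\eqref{eq:gamma} give
\begin{align*}
\int\sum_i\inner{P_i}{L_i}\,d\nu&=\int\sum_i\|L_i\Sigma^{1/2}\|^2d\nu=\vartheta G,\\
\int\sum_i\|\Sigma^{1/2}L_i\|^2d\nu&=\frac GH\sum_{j=k}^{2k-1}\frac{j+d}{j(j-1)}\le\vartheta G\,\frac{k+d}{k-1}.
\end{align*}
Since $P_i$ is supported on the range of $\Sigma$, we have $\inner{P_i}{L_i}=\inner{\Sigma^{-1/4}P_i\Sigma^{-1/4}}{\Sigma^{1/4}L_i\Sigma^{1/4}}$. Also,
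\[
\|\Sigma^{1/4}L_i\Sigma^{1/4}\|^2=\inner{\Sigma^{1/2}L_i}{L_i\Sigma^{1/2}}\le\|\Sigma^{1/2}L_i\|\,\|L_i\Sigma^{1/2}\|.
\]
Two applications of Cauchy--Schwarz over $(i,\tau)$ now yield $(\vartheta G)^2\le X\,\vartheta G\sqrt{(k+d)/(k-1)}$. Thus $X\ge\gamma_kG$.
\end{proof}

For $g\in\cB$, let $\bar\varphi(g)=\E_v[\varphi(\inner gvv)]$, where $v$ is uniform on the sphere. Note that $\|\bar\varphi(g)\|\le\|g\|$.

\begin{lemma}[Recovery from One Projection]\label{lem:tomo}
For every $\tau>0$, there is a linear map $\mathcal T_\tau$ of norm at most $\Gamma_k^C\sqrt{\tau\log(1+\tau)}$ such that
\[
\mathcal T_\tau\bar\varphi(g)=\Psi(\sqrt\tau g)\Psi(\sqrt\tau g)^\top\qquad\text{for all }g\in\cB .
\]
\end{lemma}
\begin{proof}
Fix $j,j'\in[k,2k]$, and put $m=j+j'$ and $x=\sqrt{2\tau}\,g$. By the multinomial theorem, the block $|\alpha|=j$, $|\alpha'|=j'$ of the target matrix is the image of
\[
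(2^mj!\,j'!)^{-1/2}\,e^{-\|x\|^2/2}x^{\otimes m}
\]
under a fixed linear map of norm one.

For independent standard Gaussian vectors $\zeta,\zeta'$, we have $\E[e^{\inner u{\zeta'-i\zeta}}e^{i\inner x\zeta}]=e^{\inner ux-\|x\|^2/2}$, with the bilinear pairing. Differentiating $m$ times at $u=0$ gives
\[
e^{-\|x\|^2/2}x^{\otimes m}=\E\big[(\zeta'-i\zeta)^{\otimes m}e^{i\inner x\zeta}\big].
\]
The left side and its first derivative vanish at $x=0$. We may therefore replace $e^{is}$ on the right by $F(s)=e^{is}-1-is$. Write $\zeta=\varrho v$ in polar coordinates and put $\omega=\sqrt{2\tau}\varrho$. Then
\[
e^{-\|x\|^2/2}x^{\otimes m}=\E\big[Q(\inner gv,v)\big],\qquad Q(a,v)=\operatorname{Re}\big[F(\omega a)(\zeta'-i\varrho v)^{\otimes m}\big].
\]

Fix $\varrho$ and $\zeta'$. Since $Q(-a,-v)=Q(a,v)$, the function $Q$ depends only on $av$, and we may assume $a\ge0$. The number $F(\omega a)=\int_0^a\omega F'(\omega u)\,du$ is a linear functional of $\mathbf 1_{[0,a]}$. Using $|e^{is}-1|^2\le5s^2/(1+s^2)$, its squared norm is
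\[
\int_0^1\frac{\omega^2|e^{i\omega u}-1|^2}{2u}\,du\le\frac54\omega^2\log(1+\omega^2)\le5(1+\varrho)^4\,\tau\log(1+\tau).
\]
Expanding the tensor power shows that $(\zeta'-i\varrho v)^{\otimes m}$ is a linear function of $\chi(v)$ of norm at most $2^{(m+1)/2}(\varrho+\|\zeta'\|)^m$. Thus $Q(a,v)$ is a linear function of $\varphi(av)$, with norm at most the product of these two norms.

Average this linear map over $\varrho$ and $\zeta'$, which are independent of $v$. We have $\E(1+\varrho+\|\zeta'\|)^{m+2}\le(C(d+k))^{m/2+1}$ and $j!\,j'!\ge(k/e)^m$. The map for this block therefore has norm at most
\[
C(d+k)\big(C(1+d/k)\big)^{2k}\sqrt{\tau\log(1+\tau)} .
\]
Summing over the $(k+1)^2$ blocks and using~\eqref{eq:elem} proves the lemma.
\end{proof}

\begin{lemma}[Predictability Forces Correlation]\label{lem:corr}
Suppose that~\eqref{eq:A} holds with $C_0$ sufficiently large. Let $n\le T$, $g_0=0$ and $g_1,\dots,g_n\in\cB$, and let $\Phi:\R^d\to\cB$ be $\Lambda$-Lipschitz. With all sums over $1\le t\le n$, put
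\[
G=\sum\|g_t\|^2,\quad S=\sum\|g_t-\Phi(g_{t-1})\|^2,\quad \bar\Theta=\sum g_t,\quad \bar W=\sum g_t\otimes\bar\varphi(g_{t-1}).
\]
Then $G\le1+36S/\mu^2+A(\|\bar\Theta\|+\|\bar W\|)$.
\end{lemma}
\begin{proof}
We may assume $G\ge\max\{1,36S/\mu^2\}$. Apply Lemma~\ref{lem:couple} to $\xi_t=g_{t-1}$, noting that $\sum\|\xi_t\|^2\le G$. For two sequences of vectors, write $[p,q]=\sum_{s,t}K_{st}\inner{p_s}{q_t}$. Let $p_t=\Phi(\xi_t)$ and $P=\sum\|p_t\|^2$.

\emph{Lower bound on $[g,p]$.} Double stochasticity and the Lipschitz property give
\[
P-[p,p]=\frac12\sum_{s,t}K_{st}\|p_s-p_t\|^2\le\Lambda^2\Big(\sum_t\|\xi_t\|^2-[\xi,\xi]\Big)\le(1-\mu)G .
\]
Moreover, $|[g-p,p]|\le\sqrt{SP}$ and $\sqrt P\ge\sqrt G-\sqrt S\ge\sqrt S$. Therefore
\begin{equation}\label{eq:low}
[g,p]\ge(\sqrt G-\sqrt S)(\sqrt G-2\sqrt S)-(1-\mu)G\ge\mu G-3\sqrt{GS}\ge\mu G/2 .
\end{equation}

\emph{Upper bound on $[g,p]$.} Let $b_t=p_t-\Phi(0)$, so that $\|b_t\|\le\Lambda\|\xi_t\|$. Then
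\[
[g,p]=\inner{\bar\Theta}{\Phi(0)}+\int\sum_{s,t}K^\tau_{st}\inner{g_s}{b_t}\,d\nu .
\]
Put $R=64(k+1)^2/\mu^2$ and $\omega_t=\max\{\|\xi_t\|^2,1/T\}$, so that $\sum\omega_t\le2G$. We split the pairs $(\tau,t)$ into two groups.

First consider $\tau\omega_t>R$. The last identity in~\eqref{eq:gamma} gives
\[
\|b_t\|^2\int_{\tau\omega_t>R}\|\Psi_t\|^2d\nu\le\frac{\Lambda^2\omega_t}R\int\tau\|\xi_t\|^2\|\Psi_t\|^2d\nu\le\frac{2k\Lambda^2\omega_t}R .
\]
By Cauchy--Schwarz and $\Lambda^2\le k+1$, this group contributes at most $\sqrt G\sqrt{4k\Lambda^2G/R}\le\mu G/4$.

In the other group, $\tau\le RT$ and $\|b_t\|\le\Lambda\sqrt{R/\tau}$. Let $u_t=\Sigma^{-1/2}\Psi_t$, so that $\sum_t\|u_t\|^2=\operatorname{rank}\Sigma\le N$. By Lemma~\ref{lem:tomo},
\[
\sum_sK^\tau_{st}\inner{g_s}{b_t}=\inner{(I\otimes\mathcal T_\tau)\bar W}{b_t\otimes u_tu_t^\top}\le\|\mathcal T_\tau\|\,\|\bar W\|\,\|b_t\|\,\|u_t\|^2 .
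\]
This group therefore contributes at most
\[
\Gamma_k^CN\Lambda\sqrt R\,\|\bar W\|\int_0^{RT}\sqrt{\log(1+\tau)}\,d\nu\le\Gamma_k^{C}\mu^{-1}\log^{3/2}(eT/\mu)\,\|\bar W\| .
\]
Comparison with~\eqref{eq:low} yields $\mu G/4\le\|\bar\Theta\|+\Gamma_k^C\mu^{-1}\log^{3/2}(eT/\mu)\|\bar W\|$. The claim follows from~\eqref{eq:A}.
\end{proof}

\subsection{Useful Lemmas on the Algorithm}
Write $\hat G_n=\sum_{t\le n}\|\hat g_t\|^2$ and $\cF_t=\sigma(v_1,\dots,v_t)$.

\begin{lemma}[Pathwise Bounds]\label{lem:path}
Every run of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For all $u\in\cX$, $\sum_t\inner{\hat g_t}{z_t-u}\le4\lambda_T$.
\item[(b)] If $Z\ge0$, $Q>0$ and $\hat G_n\le Z+Q\|M_n\|$ for all $n\le T$, then $\lambda_T\le\lambda_0+\sqrt{6Z}+3d+4Q\log T$.
\item[(c)] For $t<T$, there is an $\cF_{t-1}$-measurable point $\tilde z_{t+1}\in\cX$ with $\|z_{t+1}-\tilde z_{t+1}\|\le12\varepsilon|a_t|$.
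\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t$, and put $q=\|\hat g_t\|$ and $b=B_{t-1}$. Then $q\le d\le\lambda_{t-1}\le b$. Hence $\lambda_t-\lambda_{t-1}\le q$ and $\lambda_t^2-\lambda_{t-1}^2\le3q^2$. It follows that
\[
|B_t-b|\le\sqrt2\,q,\qquad B_t-b\le\frac{B_t^2-b^2}{2b}\le\inner{\hat g_t}{h_t}+\frac{2q^2}b .
\]
Let $F_t(w)=B_t\psi(w)-\inner{\Theta_t}w$ and $U_t=\max_\cX F_t$. The function $F_{t-1}$ is $b$-strongly concave with maximizer $w_t$, and $F_t-F_{t-1}$ is $(1+\sqrt2)q$-Lipschitz. Thus, for $w\in\cX$,
\begin{equation}\label{eq:step}
F_t(w)\le F_t(w_t)+(1+\sqrt2)\,q\,\|w-w_t\|-\frac b2\|w-w_t\|^2 .
\end{equation}

(a) Maximizing~\eqref{eq:step} and using $0\le\psi\le\frac12$ gives
\[
U_t\le U_{t-1}+(B_t-b)\psi(w_t)-\inner{\hat g_t}{w_t}+\frac{3q^2}b\le U_{t-1}-\inner{\hat g_t}{z_t}+4(\lambda_t-\lambda_{t-1}).
\]
Sum over $t$, and use $U_0\le\lambda_0/2$ and $U_T\ge-\inner{\Theta_T}u$.

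(b) The rounds with $\hat G_{t-1}\le2Z+d^2$ form an initial segment. At its end, $\lambda_t^2\le\lambda_0^2+6Z+6d^2$. In each later round, $QB_{t-1}\ge\hat G_{t-1}/2\ge\hat G_t/4$. The later increments of $\lambda_t$ therefore sum to at most $4Q\sum_t(\hat G_t-\hat G_{t-1})/\hat G_t$. This is at most $4Q\log T$, since $d^2\le\hat G_{t-1}\le\hat G_t\le d^2T$ in these rounds.

(c) Let $\phi^\circ=(\frac12,0)$ and $\tilde z_{t+1}=w_t-\psi(w_t)M_{t-1}\phi^\circ/b$. We have $q/b\le\varepsilon|a_t|$. Taking $w=w_{t+1}$ in~\eqref{eq:step} gives $\|w_{t+1}-w_t\|\le5q/b$. In addition,
\[
\|M_t/B_t-M_{t-1}/b\|\le(q+|B_t-b|)/b\le3q/b,\qquad \|\phi_{t+1}-\phi^\circ\|=\varepsilon|a_t| .
\]
Hence $\|z_{t+1}-\tilde z_{t+1}\|\le2\|w_{t+1}-w_t\|+\frac12\cdot4\varepsilon|a_t|\le12\varepsilon|a_t|$.
\end{proof}

\begin{lemma}[Maximal Inequality]\label{lem:max}
Let $X_n$ be a martingale in a Hilbert space with $X_0=0$. Let $V_n$ be predictable, with $V_0=0$, $V_T\le V$ for a constant $V\ge1$, and $\E[\|X_n-X_{n-1}\|^2\mid\cF_{n-1}]\le V_n-V_{n-1}$. For $0<\eta\le1$,
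\[
\E\max_{0\le n\le T}\big(\|X_n\|-\eta V_n\big)\le\frac2\eta(2+\log_2V).
\]
\end{lemma}
\begin{proof}
Let $Y_j=\max\{\|X_n\|:V_n\le2^j\}$. By predictability, we can stop just before $V_n$ exceeds $2^j$, so Doob's inequality gives $\E Y_j^2\le2^{j+2}$. The times with $V_n\le1$ contribute at most $\E Y_0\le2$. If $2^{j-1}<V_n\le2^j$, then $\|X_n\|-\eta V_n\le Y_j-\eta2^{j-1}\le Y_j^2/(\eta2^{j+1})$. The last quantity has mean at most $2/\eta$. Sum over $1\le j\le\lceil\log_2V\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Recall that $g_t=\nabla f_t(y_t)$ is $\cF_{t-1}$-measurable and that $\beta\delta\le(AT)^{-2}$. Let $G_n,\bar\Theta_n,\bar W_n$ be the quantities of Lemma~\ref{lem:corr} for $g_1,\dots,g_n$.

Composing a predictor with the projection onto $\cB$ increases neither its error nor its Lipschitz constant. Since $\|g_t-\nabla f_t(x_t)\|\le\beta\delta$, the infimum over $\Phi$ of the quantity $S$ in that lemma is at most
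\[
4+2S_T(\Lambda)+2T(1+\Lambda)^2\beta^2\delta^2\le2S_T(\Lambda)+12=:S' .
\]
Thus, on every run and for every $n$,
\begin{equation}\label{eq:G}
G_n\le1+36S'/\mu^2+A(\|\bar\Theta_n\|+\|\bar W_n\|).
\end{equation}

\emph{Step 1: the algorithm observes this correlation.} Put $W_n=\sum_{t\le n}\hat g_t\otimes\varphi(o_{t-1})$. Then $M_n=(\frac12\Theta_n,\varepsilon W_n)$, so $\|\Theta_n\|+\|W_n\|\le2\|M_n\|/\varepsilon$. Define
\[
o_t^\circ=\inner{g_t}{v_t}v_t,\qquad D_t=\varphi(o_t^\circ)-\bar\varphi(g_t),\qquad \tilde g_{t+1}=\nabla f_{t+1}\big((1-\delta/r)\tilde z_{t+1}\big),
\]
with $o_0^\circ=\tilde g_{T+1}=0$. The losses are fixed in advance, so $\tilde g_{t+1}$ is $\cF_{t-1}$-measurable. Consider the four martingales $X^{(1)},\dots,X^{(4)}$ with increments
\[
d\,o_t^\circ-g_t,\qquad (d\,o_t^\circ-g_t)\otimes\varphi(o_{t-1}^\circ),\qquad \tilde g_{t+1}\otimes D_t,\qquad d\|o_t^\circ\|^2-\|g_t\|^2 .
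\]
Since $\E[v_tv_t^\top]=I/d$ and $\|g_t\|\le1$, each increment has conditional second moment at most $d\|g_t\|^2$. Apply Lemma~\ref{lem:max} with $V_n=dG_n$ and $\eta=1/(16Ad)$. We obtain a random variable $Y\ge0$ such that
\[
\|X^{(i)}_n\|\le\frac{G_n}{16A}+Y\quad\text{for all }i,n,\qquad \E Y\le CAd\log(2dT).
\]

By~\eqref{eq:slope} and~\eqref{eq:holder}, replacing every $o_t$ with $o_t^\circ$ changes $\Theta_n$ by at most $1$, and $W_n$ by at most $2dT\sqrt{\beta\delta}\le2$. After this replacement, $\Theta_n-\bar\Theta_n$ equals $X_n^{(1)}$, and $W_n-\bar W_n$ equals
\[
X_n^{(2)}+X_{n-1}^{(3)}+\sum_{t<n}(g_{t+1}-\tilde g_{t+1})\otimes D_t .
\]
By Lemma~\ref{lem:path}(c) and $\|D_t\|\le2\|g_t\|$, the last sum has norm at most $24\beta\varepsilon\sum_{t<n}|a_t|\|g_t\|\le G_n/(4A)+1$. Altogether,
\[
\|\Theta_n-\bar\Theta_n\|+\|W_n-\bar W_n\|\le\frac{G_n}{2A}+3Y+4 .
\]
Substituting into~\eqref{eq:G} gives $G_n\le72S'/\mu^2+10A(Y+1)+4A\|M_n\|/\varepsilon$.

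\emph{Step 2: bounding $\lambda_T$.} By~\eqref{eq:slope}, $\hat G_n\le d(G_n+X_n^{(4)})+1\le2dG_n+dY+1$. Lemma~\ref{lem:path}(b) therefore applies with
\[
Z=144\,dS'/\mu^2+21\,dA(Y+1),\qquad Q=8dA/\varepsilon=800(1+\beta)dA^2 .
\]
Jensen's inequality and $\mu^{-2}\le A$ yield
\[
\E\lambda_T\le\frac C\mu\sqrt{d\bar S_T(\Lambda)}+C(1+\beta)dA^2\log T .
\]

\emph{Step 3: regret.} Let $u$ minimize $\sum_tf_t$; it is deterministic. The set $\cX$ contains $0$ and has diameter at most $2$. Convexity gives
\[
f_t(x_t)-f_t(u)\le\delta+2\delta/r+\inner{g_t}{z_t-u}.
\]
By~\eqref{eq:slope}, $\|\E[\hat g_t\mid\cF_{t-1}]-g_t\|\le d\beta\delta/2$. Lemma~\ref{lem:path}(a) now gives
\[
\E[\regret_T]\le4\E\lambda_T+T(\delta+2\delta/r+d\beta\delta)\le4\E\lambda_T+4 .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
We use~\eqref{eq:elem} and two facts for $\gamma\in[0,1]$. If $\Lambda\le1+\gamma/4$, then $\mu(\Lambda,\gamma)\ge\gamma/2$. If $\Lambda\le1$, then $\mu(\Lambda,\gamma)\ge1-\Lambda$. In (a) and (b), we choose $A$ to give equality in~\eqref{eq:A}.

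(a) Take $k=\lceil2\Lambda^2(d+2)\rceil$. Then $\mu\ge\frac12$ and $\Gamma_k\le e^{k+d}$.

(b) If $\Lambda-1>\frac1{12}$, use (a). Otherwise, take $k=\lceil144(\Lambda-1)^2d\rceil+1\le432(\Lambda-1)^2d$. Then $\gamma_k\ge4(\Lambda-1)$, so $\mu\ge2(\Lambda-1)\ge1/(6\sqrt d)$. Also, $\Gamma_k\le(2ed)^k$.

(c) Take $k=\lfloor c'\log T/\log2d\rfloor$, with $c'$ so small that $\Gamma_k^{C_0}\le T^{1/16}$. For suitable constants in the statement, $k\ge2$ and $\gamma_k\ge\gamma^-$. Hence $\mu\ge\max\{(1-\Lambda)_+,\gamma_k/2\}\ge1/(6\sqrt d)$. Since $T\ge(2d)^C$, condition~\eqref{eq:A} holds with $A=T^{1/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We start from a Gaussian instance of the kind used in~\cite{duchi}.

\begin{lemma}\label{lem:gauss}
Let $T\ge d\ge2$, $\sigma\ge0$ and $s^2=d/(8T)$. Draw $\theta\sim\cN(0,s^2I/d)$ and $\xi_t\sim\cN(0,I/d)$ independently. Let $g_t=\sigma(\theta+\xi_t)$ and $f_t=\inner{g_t}{\cdot}$ on $\cB$. Suppose that in each round the learner chooses $x_t$ and a two-dimensional subspace, and then sees the projection of $g_t$ on that subspace. Then $\E[\regret_T]\ge\sigma\sqrt{dT}/10$ and $\E[\regret_T^2]\le5\sigma^2T^2$.
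\end{lemma}
\begin{proof}
Assume $\sigma>0$. Given the history, $\theta$ is Gaussian with precision $(d/s^2)I+d\sum_u\Pi_u$, where the $\Pi_u$ are the past projections. The trace of this matrix is at most $d^2/s^2+2dT=\frac54d^2/s^2$. The posterior covariance therefore has trace at least $\frac45s^2$, and the posterior mean has second moment at most $s^2/5$. Thus $\E f_t(x_t)\ge-\sigma s/\sqrt5$.

On the other hand, $\E\|\sum_tg_t\|\ge\sigma T\E\|\theta\|\ge\sigma Ts\sqrt{2/\pi}$. Since $\sqrt{2/\pi}-1/\sqrt5>\sqrt8/10$, the first claim follows. The second follows from $|\regret_T|\le2\sum_t\|g_t\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the instance of Lemma~\ref{lem:gauss}, extending the algorithm arbitrarily to losses with larger gradients. Put $\kappa=\gamma^+/4$. By~\eqref{eq:conc}, the following hold together with probability at least $1-10^{-4}/T$, for all $t\ne u$:
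\[
\|\theta\|\le s(1+\kappa),\quad \|\xi_t\|\le1+\kappa,\quad
\Big|\frac{\|\xi_t-\xi_u\|}{\sqrt2}-1\Big|\le\kappa,\quad
\sum_t\|\xi_t\|^2\le(\sqrt T+\kappa)^2\le C_1T .
\]
By Cauchy--Schwarz, the complementary event contributes at most $0.03\,\sigma\sqrt T$ to the expected regret. Hence some sequence satisfying these bounds has expected regret at least $\sigma\sqrt{dT}/20$.

For this sequence, let $b=\min\{1,\Lambda\sqrt{(1-\gamma^+)_+}\}$ and define $\Phi(g_t)=\sigma(\theta+b\,\xi_{t+1})$ for $t<T$. If $\gamma^+\ge1$, this map is constant. Otherwise it is $\Lambda$-Lipschitz, since $\sqrt{1-4\kappa}\le(1-\kappa)/(1+\kappa)$. Extend it by Kirszbraun's theorem. As $1-b\le1-b^2=\max\{\mu^+,0\}$, we obtain
\[
S_T(\Lambda)\le C_1T\sigma^2\max\{\mu^+,0\}^2 .
\]
Choose the largest $\sigma\le1/(2+2\kappa)$ for which the right side is at most $S$. Then $\|g_t\|\le1$, and the theorem follows.
\end{proof}

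\section{Omitted Details of Section~\ref{sec:known}}
\begin{proof}[Proof of Theorem~\ref{thm:known}]
We generate the instance of Lemma~\ref{lem:gauss} from a public random codebook and hidden keys. Put
\[
m=\lceil\log T/\log\Lambda\rceil,\qquad N=T^{20m},\qquad \rho^2=\Lambda^{-m}\in\big[\tfrac1{2T},\tfrac1T\big],\qquad w_\ell^2=\Lambda^{-\ell}-\Lambda^{-\ell-1}\quad(0\le\ell<m).
\]
For small $c_0$, the hypothesis makes $d$ large and gives $2\le m\le d$ and $m^2\log T\le Cc_0(\Lambda-1)^2d$.

The codebook consists of independent vectors $\zeta_t(\mathbf j)\sim\cN(0,I/d)$, one for each $t\le T$ and each nonempty word $\mathbf j$ of length at most $m$ over $\{1,\dots,N\}$. Define
\[
c_t(j_0,\dots,j_n)=\sum_{\ell=0}^nw_\ell\,\zeta_t(j_0,\dots,j_\ell).
\]
Draw independent uniform keys $J_1,\dots,J_{T+m-1}$ and independent vectors $\eta_t\sim\cN(0,I/d)$. With $\theta$ as in Lemma~\ref{lem:gauss}, set
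\[
\xi_t=c_t(J_t,\dots,J_{t+m-1})+\rho\eta_t,\qquad g_t=\sigma(\theta+\xi_t).
\]
Averaged over the codebook, $(g_t)$ has exactly the law in that lemma.

\emph{Step 1: the codebook defines an accurate predictor.} For $t<T$ and every word of length $m$, let
\[
\Phi\big(\sigma c_t(j_0,\dots,j_{m-1})\big)=\sigma c_{t+1}(j_1,\dots,j_{m-1}).
\]
Take two distinct arguments. Let $\ell$ be the first index at which their words differ, with $\ell=0$ if their times differ. Their difference is Gaussian with covariance $2\sigma^2(\Lambda^{-\ell}-\Lambda^{-m})I/d$. The difference of their images is an isotropic Gaussian whose variance is at most $\Lambda$ times as large.

Apply~\eqref{eq:conc} with $\kappa=(\Lambda-1)/8$, for which $(1+\kappa)/(1-\kappa)\le\sqrt\Lambda$. The map $\Phi$ is then $\Lambda$-Lipschitz except with probability at most $4(TN^m)^2e^{-c(\Lambda-1)^2d}\le T^{-3}$. Extend it by Kirszbraun's theorem, and set $\Phi=0$ on the exceptional event. It depends only on the codebook.

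Let $\mathcal E$ be the event that this construction succeeds, that $\|\theta\|\le2s$, and that all $\xi_t$, $\eta_t$ and $\zeta_t(J_t,\dots,J_{t+m-1})$ have norm at most $2$. Then $\Pr(\mathcal E)\ge1-T^{-2}$. On $\mathcal E$, we have $\|g_t\|\le3\sigma$ and, since $w_{m-1}\le\rho$,
\[
\|g_t-\Phi(g_{t-1})\|\le\sigma(2s+4\rho)+\Lambda\sigma(2s+2\rho)\le C\sigma\sqrt{d/T}.
\]
A small absolute constant $\sigma$ thus ensures $\|g_t\|\le1$ and $S_T^\Phi\le d$ on $\mathcal E$.

\emph{Step 2: the codebook does not help.} Give the learner the entire codebook. In round $t$, reveal $V_t^\top g_t$, where $V_t\in\R^{d\times2}$ has orthonormal columns whose span contains both queries. In experiment $\mathsf H_i$, replace every term $\zeta_t(J_t,\dots,J_{t+\ell})$ of $\xi_t$ with $t+\ell>i$ by a fresh Gaussian vector. Then $\mathsf H_{T+m-1}$ is the true experiment. In $\mathsf H_0$, the losses are independent of the codebook.

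To compare $\mathsf H_i$ with $\mathsf H_{i-1}$, let $\mathcal I=\{t\in\{1,\dots,T\}:i-m<t\le i\}$. Condition on the codebook, $\theta$, the learner's randomness, $J_1,\dots,J_{i-1}$, the replacements with $t+\ell>i$, and $\eta_t$ for $t\notin\mathcal I$. In both experiments, the transcript is then the same function of
\[
O_t=V_t^\top(w_{i-t}Z_t+\rho\eta_t),\qquad t\in\mathcal I .
\]
In $\mathsf H_{i-1}$, the tuple $Z=(Z_t)_{t\in\mathcal I}$ is Gaussian. In $\mathsf H_i$, it is uniform over the $N$ tuples $(\zeta_t(J_t,\dots,J_{i-1},j))_{t\in\mathcal I}$, $1\le j\le N$.

Let $\Delta$ be the largest difference between the probabilities that these two laws assign to a set $\{q\le0\}$, where $q$ is a polynomial of degree at most two. Such sets have VC dimension at most $(md+1)^2$. For $N$ independent samples, the expected uniform deviation over a class of VC dimension $v$ is at most $C\sqrt{v/N}$~\cite[Theorem 8.3.23]{versh}. Averaging over the codebook therefore gives $\E\Delta\le C(md+1)/\sqrt N$.

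Each $V_t$ is a function of the earlier $O_u$. Hence $(O_t)_{t\in\mathcal I}$ has density
\[
o\longmapsto\Big(\frac d{2\pi\rho^2}\Big)^{|\mathcal I|}\,\E_Z\exp\Big(-\frac d{2\rho^2}\sum_{t\in\mathcal I}\|o_t-w_{i-t}V_t(o)^\top Z_t\|^2\Big).
\]
For fixed $o$, the exponential lies in $[0,1]$ and its superlevel sets have the form $\{q\le0\}$. The two densities thus differ by at most $(T^2/\pi)^{|\mathcal I|}\Delta$. Under $\mathsf H_{i-1}$, all $\|O_t\|\le2$ except with probability $2me^{-cd}$, and this region has volume $(4\pi)^{|\mathcal I|}$. The total variation distance between the two laws of the transcript is consequently at most
\[
2me^{-cd}+(4T^2)^m\,\E\Delta\le2T^{-4}.
\]
Summing over $i$ shows that the true transcript is within $T^{-2}$ of that in $\mathsf H_0$.

\emph{Step 3: regret.} The learner's total loss is a function of the transcript, and its second moment is at most $2\sigma^2T^2$ in both experiments. Its two expectations therefore differ by at most $3\sigma$. The comparator's loss has the same law in both. Lemma~\ref{lem:gauss} applies to $\mathsf H_0$, so the true expected regret is at least $\sigma(\sqrt{dT}/10-3)$.

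The bound $\E[\regret_T^2]\le5\sigma^2T^2$ uses only the law of $(g_t)$. Hence the complement of $\mathcal E$ contributes at most $3\sigma$. Since $d$ is large, some outcome in $\mathcal E$ has expected regret at least $\sigma\sqrt{dT}/20$ over the learner's randomness.
\end{proof}

\end{document}
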